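# Limits of Task-Adaptive Feature Agglomeration via a Vector-Valued Plank Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature agglomeration shrinks a multi-label dataset by replacing its $d$ features with $K$ cluster sums. The clusters can be chosen blind to the labels, as in DEFRAG-X, or tailored to them, as in DEFRAG-XY. We determine how far tailoring can improve the worst-case guarantee. Quality is measured by squared Euclidean clustering error, cluster sizes are unrestricted, and tasks are real label matrices of unit Frobenius norm.

On every dataset, and for every $L\ge2$, there is a task with $L$ labels on which every clustering into $K$ parts has error at least $\Omega((r+1)d^{-1-2/L})$ times what one blind clustering into $K+r$ parts guarantees on all tasks. When $K$ is a fixed fraction of $d$, a sparse binary dataset shows that this is optimal for all $L\ge2$ and $0\le r<d-K$. For a single label, the optimal factor in this regime is instead $(r+1)^2d^{-4}$, up to $O(\log^3d)$. The main tool extends Ball's complex plank theorem, up to a constant, from two output dimensions to any larger number.

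## 1 Introduction

Extreme classification datasets can have millions of sparse features, and summing features within small clusters is a cheap way to reduce this number. Jalan and Kar [2019] give two ways of choosing the clusters, typically with $K=d/8$. DEFRAG-X looks only at the features, and has a guarantee for all linear models at once. DEFRAG-XY first maps each feature into label space, and has a guarantee in terms of the clustering error there. Task adaptivity is offered as an advantage of the second method, but its value is not quantified.

We ask how much better a guarantee can be if the clusters are chosen after the labels are revealed. The dependence on the number of labels $L$ matters even in very large problems, since one could agglomerate separately for each one-vs-all classifier or each node of a label tree. Three difficulties arise.

1) **Collisions**: a task is hard only if it keeps features apart in label space. Random labels can bring some of the $\binom d2$ pairs polynomially closer than necessary.

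2) **Budget**: a few extra clusters may make up for not knowing the labels. We therefore allow the blind method $r$ extra clusters.

3) **Simultaneity**: a sharp bound in both $L$ and $r$ needs one task that separates all pairs in one metric and almost all pairs in another. Dividing the labels between these two jobs gives the wrong exponent.

**Our Contributions.** All results use the error measure and the real-valued tasks of §2.

1) We show that, on every dataset, tailoring to $L\ge2$ labels improves the worst-case error by a factor of at most $O(d^{1+2/L}/(r+1))$.

2) We give a sparse binary dataset that attains this factor whenever $K=\Theta(d)$ and $r<d-K$.

3) We show that one label is exceptional. In the same regime, the factor is $d^4/(r+1)^2$ up to $O(\log^3 d)$.

4) We prove that for any $N$ unit vectors $v_i\in\mathbb R^D$ and any $L\ge2$, some $L\times D$ matrix $Y$ with $\|Y\|_F=1$ satisfies $\|Yv_i\|^2\ge\frac1{400D}(D/N)^{2/L}$ for all $i$. This improves the Gaussian rank-reduction bound by a factor of order $D^{2/L}$.

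| Blind method uses | $L=1$ | $L=2$ | $L=4$ | $L\ge\log d$ |
|---|---|---|---|---|
| $K$ clusters | $d^4$ (up to $\log^3d$) | $d^2$ | $d^{3/2}$ | $d$ |
| $2K$ clusters | $d^2$ | $d$ | $d^{1/2}$ | $1$ |

*Table 1: The largest possible gain from tailoring when $K=d/8$, up to constants.*

## 2 Problem Formulation and Notation

The feature matrix $X\in\mathbb R^{d\times n}$ has one column per data point. Its rows $p^1,\dots,p^d\in\mathbb R^n$ represent the features. A *task* is a matrix $Y\in\mathbb R^{L\times n}$ with $\|Y\|_F=1$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|v\|_H^2=v^\top Hv$. A *density matrix* is a positive semidefinite matrix of trace one. The letters $c,C$ denote positive absolute constants.

**Feature Agglomeration.** A *$K$-clustering* $\mathcal F$ is a partition of $[d]$ into at most $K$ parts. Let $P_{\mathcal F}$ be the projection that averages coordinates within each part. The scatter matrix of $\mathcal F$ is

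$$S_{\mathcal F}=X^\top(I-P_{\mathcal F})X=\sum_{F\in\mathcal F}\frac1{|F|}\sum_{\substack{j,j'\in F\\ j<j'}}(p^j-p^{j'})(p^j-p^{j'})^\top.\tag{1}$$

In the semidefinite order, splitting a cluster cannot increase the scatter, and measuring deviations from centers other than the means cannot decrease it.

DEFRAG-X clusters the vectors $p^j$, with squared error $\operatorname{tr}S_{\mathcal F}$. DEFRAG-XY clusters the vectors $Yp^j$, with squared error

$$\operatorname{err}(\mathcal F;Y)=\langle Y^\top Y,S_{\mathcal F}\rangle .$$

**Blind and Tailored Guarantees.** The best guarantees available before and after seeing the task are

$$U_K=\min_{\mathcal F}\max_Y\operatorname{err}(\mathcal F;Y)=\min_{\mathcal F}\|S_{\mathcal F}\|,\qquad V_{K,L}=\max_Y\min_{\mathcal F}\operatorname{err}(\mathcal F;Y),$$

where $\mathcal F$ ranges over $K$-clusterings. The *gain from tailoring* is $U_{K+r}/V_{K,L}$.

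Both quantities come from the analysis of Jalan and Kar. Their DEFRAG-X bound already holds when the weights of a model $w$ are averaged within clusters. The resulting vector of prediction errors is $X^\top(I-P_{\mathcal F})w$, so $\sqrt{U_K}$ is the best bound that averaging can give uniformly over unit models. Their DEFRAG-XY bound, maximized over unit differences of label centroids, equals $\sqrt{\operatorname{err}(\mathcal F;Y)}$.

## 3 Related Works

We know of no earlier determination of the gain from tailoring. The closest results and the sources of our techniques are as follows.

**Supervised Feature Clustering.** Dhillon et al. [2003] and Bateni et al. [2019] merge features so as to retain label information. Kartowsky and Tal [2017] find the optimal power law for the information lost. These works do not compare against the best blind clustering of the same data. The covering argument in our example is standard in quantization theory.

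**Rank Reduction.** Gaussian rounding [So et al., 2008] gives $\|Yv_i\|^2\ge cN^{-2/L}/D$ for $N$ unit vectors in $\mathbb R^D$. Applied to feature differences, it bounds the gain by $O(d^{1+4/L})$. Makarychev et al. [2019] show that $O(\log K)$ random dimensions preserve the costs of all $K$-clusterings up to a constant.

**Plank Theorems.** For the same problem, Bang's theorem [1951] gives $\|Yv_i\|^2\ge N^{-2}$ when $L=1$. Ball's complex plank theorem [2001] gives $N^{-1}$ when $L=2$. Together with Gaussian rounding, this bounds the gain by $O(\min\{d^2,d^{1+4/L}\})$ for $L\ge2$. We improve this polynomially for every fixed $L\ge3$, already at $r=0$. For $L\le2$ we use the product-maximization approach of Ortega-Moreno [2021a, 2021b] and Zhao [2022].

**Coulomb Gases.** Superharmonicity has long been used to separate energy-minimizing points; see Dahlberg [1978] and the argument of Lieb reported by Rota Nodari and Serfaty [2015]. Thoma [2024] averages over isotropic perturbations for this purpose. We apply the idea when the points cannot move independently, because they are images under one linear map.

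**Spectral-Norm Clustering.** The quantity $\|S_{\mathcal F}\|$ is studied by Kumar and Kannan [2010], Awasthi and Sheffet [2012] and Sinop [2016]. To handle it, we combine the swap analysis of Arya et al. [2004] and Gupta and Tangwongsan [2008] with a barrier potential in the spirit of Batson et al. [2012].

## 4 Hard Tasks via Repulsion

The hard task is built in two steps. The construction is an existence argument, and we make no claim about its running time.

**Choosing a Metric.** If every blind clustering has large scatter in some direction, that direction may vary with the clustering. We first find one density matrix $H$ that, together with a multiple of the identity, detects large scatter for all clusterings with somewhat fewer parts.

**Choosing the Labels.** Let $v_1,\dots,v_N\in\mathbb R^D$ be the nonzero differences between features. Put $R=\frac12(I/D+H)$ and rescale so that $\|v_i\|_R=1$. For $L\ge2$, we minimize over $Z\in\mathbb R^{L\times D}$ the energy

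$$\mathcal E(Z)=\|Z\|_F^2+\frac1N\sum_{i=1}^N\varphi(\|Zv_i\|),\qquad \varphi(t)=\begin{cases}-\log_2t,&L=2,\\(5t)^{2-L},&L\ge3,\end{cases}\tag{2}$$

with $\varphi(0)=\infty$. The task is the minimizer scaled to unit norm.

**Why This Kernel.** The function $x\mapsto\varphi(\|x\|)$ is the Coulomb potential in $\mathbb R^L$, so isotropic noise never increases its expectation. If some pairs are too close, we add Gaussian noise to $Z$ with a covariance aimed at those pairs. Their energy falls, and no other pair's energy rises in expectation. The only cost is the trace of the covariance, so a minimizer cannot have many close pairs.

## 5 Performance Limits

Our lower bound rests on two lemmas, one for each step above. Proofs are in Appendix A.

**Lemma 1 (Vector-valued planks).** *Let $L\ge2$, let $v_1,\dots,v_N\in\mathbb R^D$ be nonzero, and let $H$ be a density matrix. There is $Y\in\mathbb R^{L\times D}$ with $\|Y\|_F=1$ such that*

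*(a) $\|Yv_i\|^2\ge\frac1{400D}\left(\frac DN\right)^{2/L}\|v_i\|^2$ for every $i$;*

*(b) for every $\theta>0$, at most $\theta^LN$ indices satisfy $\|Yv_i\|^2\le\frac{\theta^2}{400}\|v_i\|_H^2$.*

**Lemma 2 (A common metric).** *For every $X$ and all integers $K,k\ge1$, there is a density matrix $H$ such that every $K$-clustering $\mathcal F$ satisfies*

$$\langle I/k+H,\,S_{\mathcal F}\rangle\ge c\,U_{K+k-1}.$$

**Theorem 3.** *For every $X\in\mathbb R^{d\times n}$ and all integers $K\ge1$, $r\ge0$ and $L\ge2$,*

$$V_{K,L}\ \ge\ c\,\frac{r+1}{d^{1+2/L}}\;U_{K+r}.$$

**Every Dataset Has a Hard Task.** The bound applies to all clustering methods, however expensive. If $K=d/8$ and $L\ge\log d$, then one blind clustering with $2K$ parts matches the worst-case error of every tailored method with $K$ parts, up to a constant.

**Constrained Clusterings.** By (1), the task from Lemma 1(a) satisfies

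$$\operatorname{err}(\mathcal F;Y)\ge\tfrac1{400}\,d^{-1-2/L}\operatorname{tr}S_{\mathcal F}$$

for all clusterings simultaneously. Since $\operatorname{tr}S_{\mathcal F}\ge\|S_{\mathcal F}\|$, the case $r=0$ of Theorem 3 holds within any family of clusterings. This includes the balanced clusterings used by DEFRAG.

**Scope.** The hard task has real entries, and particular tasks may gain more from tailoring than the worst one does. The theorem concerns clustering error. It does not bound the accuracy of a classifier retrained on the agglomerated features.

## 6 Extremal Datasets

We now show that Theorem 3 is sharp. Proofs are in Appendix B.

**Dataset.** Let $d\ge m=K+r+1$ and $b=\lfloor d/m\rfloor$. Divide the features into $m$ groups of nearly equal size, and take the $m$ group indicators as data points. Each point is binary with at most $\lceil d/K\rceil$ nonzero entries.

**Theorem 4.** *On this dataset, every $(K+r)$-clustering has error at least $b/2$ on some binary task. In contrast, for every $L\ge1$, each task with $L$ labels has a $K$-clustering with error at most $576\,b\,(r+1)K^{-1-2/L}$. Hence*

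$$V_{K,L}\le1152\,\frac{r+1}{K^{1+2/L}}\;U_{K+r}.$$

For $K=\Theta(d)$, the largest gain from tailoring is therefore $\Theta(d^{1+2/L}/(r+1))$, uniformly in $L\ge2$ and $0\le r<d-K$. Taking $r=0$ and $d=m$ also shows that Lemma 1(a) is sharp, up to a constant, for the edges of a simplex.

**Balance.** When $r=0$ and $m$ divides $d$, the tailored clustering only merges two groups. The bound is thus sharp even among clusterings with balance factor at most two. We do not know whether it is sharp for exactly equal cluster sizes.

**A Single Label.** Theorem 3 does not extend to $L=1$, where it would predict a gain of $d^3$ at $r=0$.

**Theorem 5.** *For every $X\in\mathbb R^{d\times n}$, $K\ge1$ and $r\ge0$, we have $V_{K,1}\ge c\,(r+1)^2d^{-4}\,U_{K+r}$. Conversely, for $K\ge2$ and $d\ge K+r+1$, some real matrix $X$ with $d$ rows has $U_{K+r}>0$ and*

$$V_{K,1}\le C\,\frac dK\cdot\frac{(r+1)^2\ln^3K}{K^4}\;U_{K+r}.$$

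## References

- V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 2004.
- P. Awasthi, O. Sheffet. Improved spectral-norm bounds for clustering. *APPROX-RANDOM*, 2012.
- K. Ball. The complex plank problem. *Bull. London Math. Soc.*, 2001.
- T. Bang. A solution of the "plank problem". *Proc. AMS*, 1951.
- M. Bateni, L. Chen, H. Esfandiari, T. Fu, V. Mirrokni, A. Rostamizadeh. Categorical feature compression via submodular optimization. *ICML*, 2019.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- B. Dahlberg. On the distribution of Fekete points. *Duke Math. J.*, 1978.
- I. Dhillon, S. Mallela, R. Kumar. A divisive information-theoretic feature clustering algorithm for text classification. *JMLR*, 2003.
- A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv preprint, 2008.
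- A. Jalan, P. Kar. Accelerating extreme classification via adaptive feature agglomeration. *IJCAI*, 2019. arXiv:1905.11769.
- A. Kartowsky, I. Tal. Greedy-merge degrading has optimal power-law. arXiv:1703.04923, 2017.
- A. Kumar, R. Kannan. Clustering with spectral norm and the $k$-means algorithm. *FOCS*, 2010.
- K. Makarychev, Y. Makarychev, I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for $k$-means and $k$-medians clustering. *STOC*, 2019.
- O. Ortega-Moreno. An optimal plank theorem. *Proc. AMS*, 2021a.
- O. Ortega-Moreno. The complex plank problem, revisited. arXiv preprint, 2021b.
- S. Rota Nodari, S. Serfaty. Renormalized energy equidistribution and local charge balance in 2D Coulomb systems. *IMRN*, 2015.
- A. K. Sinop. How to round subspaces: a new spectral clustering algorithm. *SODA*, 2016.
- A. M.-C. So, Y. Ye, J. Zhang. A unified theorem on SDP rank reduction. *Math. Oper. Res.*, 2008.
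- E. Thoma. Overcrowding and separation estimates for the Coulomb gas. *Comm. Pure Appl. Math.*, 2024.
- Y. Zhao. Exploring a planet, revisited. *Amer. Math. Monthly*, 2022.

## A Proofs from §5

### A.1 Proof of Lemma 1

**The kernel.** Let $g\sim\mathcal N(0,\sigma^2I_L/L)$ with $\sigma>0$. We claim that for all $x\in\mathbb R^L$,

$$\mathbb E\,\varphi(\|x+g\|)\le\min\{\varphi(\|x\|),\ \varphi(\sigma/5)\}.\tag{3}$$

By Newton's theorem, the average of $\varphi(\|x+z\|)$ over the sphere $\|z\|=\rho$ is $\varphi(\max\{\|x\|,\rho\})$. As $\varphi$ is decreasing, it remains to check that $\mathbb E\,\varphi(\|g\|)\le\varphi(\sigma/5)$.

For $L=2$, this follows from $\mathbb E\ln\|g\|=\ln\sigma-\gamma/2$, where $\gamma$ is Euler's constant. For $L\ge3$, it follows from

$$\mathbb E\,(\|g\|/\sigma)^{2-L}=\frac{(L/2)^{L/2}}{\Gamma(L/2+1)}\le e^{L/2}\le5^{L-2}.$$

Direct substitution also gives

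$$\varphi(t)-\varphi(2t)\ge\theta^{2-L}\qquad\text{for }0<t\le\theta/10.\tag{4}$$

**The minimizer.** Both conclusions are invariant under rescaling the $v_i$. So assume $\|v_i\|_R=1$, where $R=\frac12(I/D+H)$. The energy (2) is lower semicontinuous, coercive and finite somewhere. It therefore has a minimizer $Z$, and $Zv_i\ne0$ for all $i$.

For $W\succeq0$, let $G_W$ have $L$ independent $\mathcal N(0,W/L)$ rows. Then

$$\mathbb E\|G_W\|_F^2=\operatorname{tr}W,\qquad G_Wv\sim\mathcal N(0,\|v\|_W^2I_L/L).$$

If $L\ge3$, then (3) gives $\|Z\|_F^2\le\mathcal E(Z)\le\mathbb E\,\mathcal E(G_R)\le2$. If $L=2$, differentiating $\mathcal E(tZ)$ at $t=1$ gives $\|Z\|_F^2=1/(2\ln2)\le2$. So $Y=Z/\|Z\|_F$ satisfies $\|Yv\|^2\ge\|Zv\|^2/2$ for all $v$.

**Counting close pairs.** We claim that for all $W\succeq0$ and $\theta>0$,

$$\#\big\{i:\ 10\|Zv_i\|\le\min(\|v_i\|_W,\theta)\big\}\le N\theta^{L-2}\operatorname{tr}W.\tag{5}$$

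Replace $Z$ by $Z+G_W$ and take expectations. The quadratic term of (2) rises by $\operatorname{tr}W$. By (3), no term $\varphi(\|Zv_i\|)$ rises. For an index counted in (5), put $t=\|Zv_i\|$. Then $\|v_i\|_W/5\ge2t$, so by (3) and (4) its term falls by at least $\theta^{2-L}$. Minimality of $Z$ now gives (5).

**Part (a).** Fix $i$, and take

$$\theta=(D/N)^{1/L},\qquad W=\frac{\theta^2}{2D}\cdot\frac{v_iv_i^\top}{\|v_i\|^2}.$$

The right side of (5) is $1/2$, so $i$ is not counted. Since $R\succeq I/(2D)$, we have $\|v_i\|_W\le\theta$. Hence $100\|Zv_i\|^2>\theta^2\|v_i\|^2/(2D)$, which gives (a).

**Part (b).** Since $H\preceq2R$, any index described in (b) has $10\|Zv_i\|\le\theta$. Apply (5) with $W=\theta^2R$. ∎

### A.2 Proof of Lemma 2

The claim is trivial if $U_{K+k-1}=0$. Otherwise scale $X$ so that $U_{K+k-1}=1$. Set $\tau=1/30$ and $\lambda=\tau^2/12$.

**The potential.** A *configuration* is a list of $Q\ge K$ centers together with an assignment $j\mapsto z(j)$ of features to centers. Each center is located at one of the $p^j$. Centers may share a location or be unused. Let

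$$T=\sum_j(p^j-z(j))(p^j-z(j))^\top.$$

Among configurations with $T\prec I$, choose one that minimizes

$$-\ln\det(I-T)+\lambda Q.$$

A minimizer exists because $T=0$ is achievable and the potential is at least $\lambda Q$. Its assignment defines a $Q$-clustering with scatter at most $T\prec I$. Therefore $Q\ge K+k$.

Put $M=(I-T)^{-1}$, and measure all distances below in $\|\cdot\|_M$. Let $a_j=\|p^j-z(j)\|_M$ and

$$A=\sum_ja_j^2=\langle M,T\rangle=\operatorname{tr}(M-I).$$

Write $M=I+AH$ with $H$ a density matrix, chosen arbitrarily if $A=0$.

**Local moves.** Consider a move that reassigns some features and changes $Q$ by $\Delta$, leaving at least $K$ centers. Let $\alpha$ and $\beta$ be the sums of the old and new squared distances of the reassigned features. After conjugation by $M^{1/2}$, the new value of $I-T$ is $I+E_1-E_2$, where $E_1,E_2\succeq0$ have traces $\alpha,\beta$.

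If $\beta<1$, this matrix is positive definite, and

$$\det(I+E_1-E_2)\ge\det(I-E_2)\big(1+\operatorname{tr}((I-E_2)^{-1}E_1)\big)\ge(1-\beta)(1+\alpha).$$

Minimality then gives

$$\ln(1+\alpha)+\ln(1-\beta)\le\lambda\Delta.\tag{6}$$

In particular,

$$\alpha-\beta\le\lambda\Delta+\tfrac32\tau s\qquad\text{whenever }\alpha,\beta\le s\le\tau.\tag{7}$$

**Reference centers.** Fix a $K$-clustering $\mathcal F$. In each cluster, choose as reference center the member that minimizes the sum of squared distances. Add unused reference centers to obtain a list $O$ of length $K$.

Let $o(j)$ be the reference center of $j$, let $b_j$ be its distance from $p^j$, and let $B=\sum_jb_j^2$. Averaging over the choice of member shows that $B\le2\langle M,S_{\mathcal F}\rangle$.

Let $\eta(o)$ be a center of the configuration nearest to $o$. The distance from $o(j)$ to $\eta(o(j))$ is at most $a_j+b_j$. So the squared distance from $p^j$ to $\eta(o(j))$ is at most

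$$\omega_j=(a_j+2b_j)^2.$$

Write $\omega(J)=\sum_{j\in J}\omega_j$ and $\Omega=\omega([d])\ge A$. Let $C_q$ be the set of features assigned to center $q$, and let $F_o$ be the set with reference center $o$. Call a center *free* if it is not in $\eta(O)$.

**A lower bound on $\Omega$.** There are at least $k$ free centers. Delete one of them, $q$, and send each $j\in C_q$ to $\eta(o(j))$. By (6), either $\beta\ge1$ or $\beta\ge1-e^{-\lambda}\ge\lambda/2$. Since $\beta\le\omega(C_q)$ and the sets $C_q$ are disjoint,

$$\Omega\ge\lambda k/2.\tag{8}$$

**An upper bound on $\Omega$.** We pair each $o\in O$ with a center $q(o)$. If $o$ is the only preimage of $\eta(o)$, take $q(o)=\eta(o)$. If $h$ reference centers remain, they have at most $h/2$ images, so there are at least $h/2$ free centers. Pair the remaining reference centers with free centers, using each at most twice. In both cases, $\eta(o')\ne q(o)$ for all $o'\ne o$.

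Put $s_o=\omega(F_o)+\omega(C_{q(o)})$, so that $\sum_os_o\le3\Omega$. We claim that

$$\sum_{j\in F_o}(a_j^2-b_j^2)\le\sum_{j\in C_{q(o)}}(\omega_j-a_j^2)+2\tau s_o.\tag{9}$$

Suppose first that $s_o\le\tau$. Replace $q(o)$ by $o$, send $F_o$ to $o$, and send each $j\in C_{q(o)}\setminus F_o$ to $\eta(o(j))$. This move has $\Delta=0$ and $\alpha,\beta\le s_o$. Since $\omega_j\ge a_j^2$, inequality (7) gives (9).

Suppose instead that $s_o>\tau$. Split $F_o$ into singletons, and repeatedly merge two pieces whose combined $\omega$-weight is at most $\tau$. At most one final piece has weight at most $\tau/2$, so there are at most $1+2\omega(F_o)/\tau\le3s_o/\tau$ pieces. They are of two kinds.

- For a piece $J$ with $\omega(J)\le\tau$, open a center at $o$ and send $J$ there. By (7), $\sum_{j\in J}(a_j^2-b_j^2)\le\lambda+\frac32\tau\,\omega(J)$.
- Any other piece is a singleton $\{j\}$. Open a center at $p^j$ and send $j$ there. By (6), $a_j^2\le e^\lambda-1\le2\lambda$.

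Each move is tested separately against the minimizer. Adding these inequalities bounds the left side of (9) by $6\lambda s_o/\tau+\frac32\tau s_o=2\tau s_o$, which proves (9).

Summing (9) over $o$ gives $A-B\le2(\Omega-A)+6\tau\Omega$, that is, $3A\le B+2.2\,\Omega$. Also $\omega_j\le\frac54a_j^2+20b_j^2$, so $3A\ge2.4\,\Omega-48B$. Hence $\Omega\le245B$.

**Conclusion.** By (8) and $A\le\Omega$, we have $M=I+AH\preceq\frac{2\Omega}\lambda(I/k+H)$. Thus

$$\Omega\le490\,\langle M,S_{\mathcal F}\rangle\le\frac{980\,\Omega}{\lambda}\,\langle I/k+H,S_{\mathcal F}\rangle .$$

Divide by $\Omega>0$. The matrix $H$ does not depend on $\mathcal F$, so the lemma holds with $c=\lambda/980$. ∎

### A.3 Proof of Theorem 3

Assume $U_{K+r}>0$, so that $K+r<d$. Work in the span of the $p^j$, which has dimension $D\le d$. A task on this span extends by zero to $\mathbb R^n$.

Put $k=\lfloor r/2\rfloor+1$. Then $(r+1)/2\le k\le d$ and $2k-2\le r$. Lemma 2, with $K+k-1$ in place of $K$, gives a density matrix $H$ such that

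$$\langle I/k+H,S_{\mathcal F'}\rangle\ge c\,U_{K+r}\qquad\text{for every }(K+k-1)\text{-clustering }\mathcal F'.\tag{10}$$

Apply Lemma 1 to this $H$ and the $N\le d^2/2$ nonzero differences $v=p^j-p^{j'}$ with $j<j'$. Since $L\ge2$, part (a) gives

$$\|Yv\|^2\ge\tfrac1{400}\,d^{-1-2/L}\|v\|^2$$

for all pairs. In part (b), take $\theta^L=k/d^2$. Then $\theta^2\ge k\,d^{-1-2/L}$, and there are at most $k/2<k$ exceptional pairs. All other pairs satisfy

$$\|Yv\|^2\ge\kappa\big(\|v\|^2/k+\|v\|_H^2\big),\qquad\kappa=\tfrac1{800}\,k\,d^{-1-2/L}.\tag{11}$$

Given a $K$-clustering $\mathcal F$, make one endpoint of each exceptional pair a singleton. This gives a $(K+k-1)$-clustering $\mathcal F'$ that refines $\mathcal F$ and has no exceptional pair inside a cluster. By (1), (11) and (10),

$$\operatorname{err}(\mathcal F;Y)\ge\operatorname{err}(\mathcal F';Y)\ge\kappa\,\langle I/k+H,S_{\mathcal F'}\rangle\ge c\,\kappa\,U_{K+r}.\qquad∎$$

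## B Proofs from §6

### B.1 Proof of Theorem 4

Every group has between $b$ and $2b$ features, and a feature in group $a$ has $p^j=e_a$.

**Blind clusterings.** If there are fewer than $m$ clusters, some group $a$ is not a strict majority of any cluster. Take the binary task whose only nonzero entry lies in column $a$. If cluster $F$ contains $n_F$ features of group $a$, the error is

$$\sum_Fn_F\big(1-n_F/|F|\big)\ge b/2.$$

**Tailored clusterings.** Let $y^1,\dots,y^m\in\mathbb R^L$ be the columns of a task. Put the $\lfloor K/2\rfloor$ longest columns in classes of their own. The others have norm at most $\rho_0=\sqrt{2/K}$.

The ball of radius $\rho_0$ can be covered by at most $\lceil K/2\rceil$ balls of radius $\rho=3\rho_0(2/K)^{1/L}$. Indeed, one ball suffices if $\rho\ge\rho_0$, and otherwise the standard volume bound gives $(3\rho_0/\rho)^L=K/2$ balls.

We obtain at most $K$ classes of columns, each of diameter at most $2\rho$. Split classes until there are exactly $K$, and cluster the groups accordingly. Use one column of each class as its center. Only $m-K=r+1$ columns are not centers, so the error is at most

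$$2b\,(r+1)(2\rho)^2=144\cdot2^{2/L}\,b\,(r+1)K^{-1-2/L}\le576\,b\,(r+1)K^{-1-2/L}.\qquad∎$$

### B.2 Proof of Theorem 5

**The bound for every dataset.** Keep $k$, $H$ and the differences $v_1,\dots,v_N$ from A.3. Let the unit vector $y$ maximize $\prod_i|y^\top v_i|$. By homogeneity, for every vector $g$ and real $\xi$,

$$\sum_i\ln\frac{|(y+\xi g)^\top v_i|}{|y^\top v_i|}\le N\ln\|y+\xi g\|.$$

Let $\xi$ be standard Cauchy. For complex $z$, the Poisson formula gives

$$\mathbb E\ln|\xi-z|=\tfrac12\ln\big((\operatorname{Re}z)^2+(1+|\operatorname{Im}z|)^2\big)\le\ln(1+|z|).$$

We can write $\|y+\xi g\|=|1+\xi\zeta|$ for a complex number $\zeta$ with $|\zeta|=\|g\|$. Taking expectations therefore yields

$$\frac12\sum_i\ln\left(1+\frac{(g^\top v_i)^2}{(y^\top v_i)^2}\right)\le N\ln(1+\|g\|)\le N\|g\|.$$

Now average over $g\sim\mathcal N(0,W)$. An index with $|y^\top v_i|\le\|v_i\|_W$ contributes at least $\frac{\ln2}2\Pr(|\mathcal N(0,1)|\ge1)>\frac1{10}$ to the left side. Hence

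$$\#\{i:|y^\top v_i|\le\|v_i\|_W\}\le10N\sqrt{\operatorname{tr}W}.\tag{12}$$

Put $\kappa=(k/(15N))^2$. Suppose a set $J$ of $k$ indices had $(y^\top v_i)^2<\kappa(\|v_i\|^2/k+\|v_i\|_H^2)$. Applying (12) with

$$W=\kappa\Big(H+\frac1k\sum_{i\in J}\frac{v_iv_i^\top}{\|v_i\|^2}\Big)$$

would give $k\le10N\sqrt{2\kappa}<k$, a contradiction. So the inequality in (11) holds for $Y=y^\top$ and this $\kappa$, with fewer than $k$ exceptions. The last step of A.3 finishes the proof.

**The example.** Now put $k=r+1$ and $m=K+k$. We choose large constants $C_1$ and $C_2$, and then a small constant $\varepsilon$. If $k\ln^2K\ge\varepsilon K$, Theorem 4 with $L=1$ already gives the claim. Otherwise $K$ is large and $k\le K/20$. Set

$$n=\lceil C_1k\ln K\rceil,\qquad\delta=\frac{C_2\,n\ln K}{K^2}\le1.$$

Draw $p^1,\dots,p^m$ independently from $\mathcal N(0,I_n)$. By chi-squared tail bounds, with probability at least $3/4$ all squared norms are at most $2n$ and all squared pairwise distances are at least $n$. Every $(K+r)$-clustering joins some pair, so on this event $U_{K+r}\ge n/2$.

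Cut the real line into cells of length $\delta$, and fix a unit vector $y$. The values $y^\top p^j$ are independent standard Gaussians. Call a value a *repeat* if its cell contains an earlier value. We bound the probability of having fewer than $k$ repeats.

Except with probability $e^{-cK}$, at least $K/4$ of the first $\lceil K/2\rceil$ values lie in $[-1,1]$. If there are fewer than $k$ repeats so far, these values occupy at least $K/5$ cells. Each such cell lies in $[-2,2]$ and has Gaussian measure at least $\delta/20$.

At least $K/2$ values remain. The number of them landing in these cells is binomial with mean at least $K^2\delta/200\ge2k$. By the Chernoff bound, the total probability of fewer than $k$ repeats is at most

$$e^{-cK}+e^{-K^2\delta/1600}.$$

The unit sphere has a $\delta/\sqrt{2n}$-net of size at most $(3\sqrt{2n}/\delta)^n\le K^{2n}$. We have $n\ln K\le2C_1\varepsilon K$ and $K^2\delta=C_2n\ln K$. So for large $C_2$ and small $\varepsilon$, with probability at least $3/4$ every net direction has at least $k$ repeats, and hence at most $K$ occupied cells. Fix an outcome in both good events.

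For any unit $y$, cluster the features by the cells of a nearest net direction, and split clusters until there are exactly $K$. The values $y^\top p^j$ within a cluster differ by at most $3\delta$. Using one member of each cluster as its center gives $V_{K,1}\le9k\delta^2$. Therefore

$$\frac{V_{K,1}}{U_{K+r}}\le\frac{18k\delta^2}{n}\le C\,\frac{k^2\ln^3K}{K^4}.$$

Finally, duplicate features as evenly as possible until there are $d$ of them. This cannot decrease $U_{K+r}$, and it multiplies $V_{K,1}$ by at most $\lceil d/m\rceil\le2d/K$. ∎
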